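\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{The Sharp Non-Adaptive Pilot Count for Sparse MIMO Channels with Spread Angles of Arrival}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large antenna arrays are useful only if their channels can be learned from few pilots. We determine the leading constant in the number of non-adaptive, randomized pilots that a sparse channel requires. Let the channel have $k$ paths with arbitrary complex gains among $N=n_tn_r$ pairs of grid directions. To keep the squared error below a fixed multiple $D$ of the noise variance, $(1+o(1))\,k\ln(N/k)/R$ pilots are necessary and sufficient, where $(e^R-1)/R=1+D$. The statement is asymptotic: $k$, $n_r$ and $N/k$ grow, after which the largest share of paths allowed at one angle of arrival, and then the failure probability, tend to zero. The lower bound holds for all non-adaptive linear measurements of the same energy. It is attained with one RF chain at each end and an estimator that uses $O(N\log^2N)$ operations. For vectors no condition on the angles is needed, and we obtain the sharp constant for non-adaptive $\ell_2/\ell_2$ sparse recovery with small failure probability, at every fixed approximation factor.
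\end{abstract}

\section{Introduction}

A large antenna array can concentrate its power in a narrow beam, which is how millimeter-wave links overcome their path loss. To point the beam, the transmitter (TX) and receiver (RX) must first learn the channel. An analog transceiver observes one complex number per pilot, so the number of pilots decides how long this takes.

Compressed sensing (CS) shortens the process when the channel has only $k$ paths among its $N=n_tn_r$ pairs of directions. The effect of the number of pilots was examined by simulation in \cite{alk}, and pilots based on source codes were designed in \cite{source}. Shabara, Koksal and Ekici \cite{ske} asked for the fundamental limit, as a benchmark for all designs. They proved that if every precoder is used with every combiner, the Restricted Isometry Property (RIP) requires $\Omega(k^2\log\frac{n_t}{k}\log\frac{n_r}{k})$ pilots. Their bound is stated up to a constant, and they leave open its dependence on the RIP constant, which is their measure of accuracy.

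We measure accuracy by the estimation error itself. We let the combiner change with every precoder, as in \cite{mendez}, and we let the beams be random. The question is then how many pilots bring the squared error down to $D$ times the noise variance, with high probability, for each channel.

For unstructured measurements, the answer at fixed $D$ is known to have order $k\log(N/k)$ \cite{cd,glps,pw11}. Price and Woodruff \cite{pw11,pw12} derive lower bounds by treating the measurements as uses of a Gaussian channel. Sharp constants are known for particular designs. These include orthogonal designs \cite{djhs} and, for particular signal distributions and with exhaustive search, i.i.d.\ Gaussian designs \cite{sc,rxz}. Those constants point to the Shannon--Hartley count $k\log(N/k)/\log(1+D)$. To our knowledge, the sharp constant for the \emph{best} design has not been determined, even without any hardware constraint.

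In this paper we show that the Shannon--Hartley count is too large. The correct count is
\begin{equation}\label{eq:answer}
m\sim\frac{k\log(N/k)}{R_D},\qquad\text{where}\quad\frac{e^{R_D}-1}{R_D}=1+D .
\end{equation}
Here $D$ is fixed, $k$, $n_r$ and $N/k$ are large, the pilots are non-adaptive, and the failure probability is small. Theorem~\ref{thm:lower} shows that no linear measurements of the same energy do better. Theorem~\ref{thm:upper} attains \eqref{eq:answer} with analog beams and $O(N\log^2N)$ operations, provided that no single angle of arrival carries more than a small share of the paths. It also covers approximately sparse channels whose remaining energy is spread in the same way. For vectors these conditions disappear, and Corollary~\ref{cor:vec} gives the sharp constant for $\ell_2/\ell_2$ sparse recovery.

The saving has a simple cause. A weak path may be missed at little cost. If the RX gives the directions random, unequal gains, then no fixed channel can place all its paths just below the detection threshold. The best gain distribution turns out to equalize the loss over all path strengths, and it also makes a greedy estimator sufficient.

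Several ingredients come from earlier work. Serving unknown signal levels by layers is the broadcast approach \cite{ss}, and our lower bound ends with Bergmans' argument \cite{berg}. Reverse hypercontractivity was used for converses in \cite{lhv}. Exponential power profiles with successive decoding appear in \cite{jb,frg}. We also use the hashing of products in \cite{pagh}, orthogonal matching pursuit \cite{tg}, and the sketches of \cite{ccf,glps}. The new steps are the reduction from estimation to broadcasting (Lemma~\ref{lem:layer}) and the gain distribution that meets the resulting bound for all path strengths at once (Lemma~\ref{lem:balance}).

\textit{Notations:} Logarithms and entropies are in base $e$. The symbol $\norm{\cdot}$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. For a set $S$ of positions, $\bs X_S$ agrees with $\bs X$ on $S$ and is zero elsewhere. We write
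\[
L=k\log(N/k),\qquad \Psi(R)=\int_0^1(e^{R\alpha}-1)\,d\alpha=\frac{e^R-1}{R}-1 .
\]
The function $\Psi$ increases continuously from $0$ to $\infty$, and $R_D=\Psi^{-1}(D)$. A statement holds \emph{for large sizes} if it holds whenever $\min\{k,n_r,N/k\}$ exceeds a constant that depends on the fixed parameters. The symbol $o(1)$ refers to this limit.

\section{System Model}

We use the single-tap model of \cite{ske}. The TX and RX have uniform linear arrays with $n_t$ and $n_r$ antennas. Each has one RF chain, connected to its antennas through phase shifters and variable-gain amplifiers. The channel is $\bs Q=\bs U_r\bs Q^a\bs U_t^H$, where $\bs U_r$ and $\bs U_t$ are unitary Fourier matrices and $\bs Q^a$ is the angular channel. We remove the array gain and work with
\[
\bs X=\bs Q^a/\sqrt N\in\mathbb C^{n_r\times n_t}.
\]
Row $i$ of $\bs X$ is an angle of arrival and column $j$ is an angle of departure. A position $p=(i,j)$ is a possible path.

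A pilot with a unit-norm precoder $\bs f$ and a unit-norm combiner $\bs w$ gives $\bs w^H\bs Q\bs f+z$, where $z\sim\mathcal{CN}(0,\sigma^2)$. The noise is independent across pilots. In terms of the \emph{beam patterns} $\bs u=\sqrt{n_r}\,(\bs U_r^H\bs w)^*$ and $\bs v=\sqrt{n_t}\,\bs U_t^H\bs f$, the observation is
\begin{equation}\label{eq:pilot}
y=\bs u^T\bs X\bs v+z,\qquad \norm{\bs u}^2=n_r,\quad\norm{\bs v}^2=n_t .
\end{equation}
All patterns with these norms can be realized. The RX may also use a pattern $\bs u$ of any other norm, by rescaling $y$. The noise variance is then $\sigma^2\norm{\bs u}^2/n_r$.

\textbf{Special Case:} If $n_t=1$, the channel is a vector $\bs x\in\mathbb C^N$, and \eqref{eq:pilot} is an arbitrary linear measurement with squared norm $N$. This is the standard noisy CS problem.

\section{Problem Formulation}

We first recall the recovery guarantee and the two inequalities that we need. We then state the estimation problem.

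\subsection{Compressed Sensing Background}

\begin{definition}
A random matrix $\bs G\in\mathbb R^{d\times N}$ and an estimator give \emph{$\ell_2/\ell_2$ recovery} with factor $C$ and failure probability $\epsilon$ if, for each $\bs x\in\mathbb R^N$, the estimate computed from $\bs G$ and $\bs G\bs x$ satisfies
\[
\norm{\hat{\bs x}-\bs x}\le C\min_{|S|\le k}\norm{\bs x_{S^c}}
\]
with probability at least $1-\epsilon$. The estimate need not be sparse.
\end{definition}

For a random vector $\bs y\in\mathbb R^d$, let $\mathcal E(\bs y\mid W)=\frac1{2\pi e}\exp(\frac2d h(\bs y\mid W))$ be its conditional entropy power. In the next two theorems, $\bs z$ and $\bs z'$ are independent standard Gaussian vectors in $\mathbb R^d$.

\begin{theorem}[Conditional entropy power inequality \cite{berg}]\label{thm:epi}
If $h(\bs y\mid W)$ is finite, $\bs y$ has finite second moment, and $\bs z'$ is independent of $(\bs y,W)$, then $\mathcal E(\bs y+\sqrt\nu\bs z'\mid W)\ge\mathcal E(\bs y\mid W)+\nu$ for every $\nu>0$.
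\end{theorem}

\begin{theorem}[Reverse hypercontractivity \cite{borell}; see also \cite{mors}]\label{thm:borell}
For $0\le r<1$ and measurable sets $E,F\subseteq\mathbb R^d$,
\[
\Prob\big(\bs z\in F,\ r\bs z+\sqrt{1-r^2}\,\bs z'\in E\big)\ge\big(\Prob(\bs z\in F)\,\Prob(\bs z\in E)\big)^{1/(1-r)} .
\]
\end{theorem}

\subsection{The Problem}

\begin{definition}
A \emph{scheme} with $m$ pilots consists of random matrices $\bs A_1,\dots,\bs A_m\in\mathbb C^{n_r\times n_t}$ and an estimator. The matrices are drawn independently of the channel and the noise, and satisfy $\sum_t\norm{\bs A_t}^2\le mN$. The estimator sees the matrices and the numbers $y_t=\sum_p(\bs A_t)_pX_p+z_t$, and returns $\hat{\bs X}$. In a \emph{beam scheme}, every $\bs A_t$ has the form $\bs u\bs v^T$ of \eqref{eq:pilot}.
\end{definition}

\begin{definition}\label{def:class}
Let $\delta>0$ and $\tau\ge\sigma^2$. The class $\mathcal X(k,\delta,\tau)$ consists of the channels $\bs X$ for which there is a set $S$ of at most $k$ positions such that
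\begin{enumerate}
\item $\sigma^2+\norm{\bs X_{S^c}}^2\le\tau$;
\item each row contains at most $\delta k$ positions of $S$;
\item each row of $\bs X_{S^c}$ has squared norm at most $\delta\tau$.
\end{enumerate}
\end{definition}

An estimate of such a channel is \emph{successful} if
\begin{equation}\label{eq:success}
\sigma^2+\norm{\hat{\bs X}-\bs X}^2\le(1+D)\,\tau .
\end{equation}
The basic case is $\tau=\sigma^2$. The class is then the set of $k$-sparse channels with at most $\delta k$ paths at each angle of arrival, and \eqref{eq:success} reads $\norm{\hat{\bs X}-\bs X}^2\le D\sigma^2$. No assumption is made on the path gains.

Condition 2 holds for almost all supports. A uniformly random set of $k$ positions has, on average, at most $k^2/n_r$ ordered pairs of distinct positions in a common row. By Markov's inequality, for fixed $\delta$,
\begin{equation}\label{eq:typical}
\Prob(\text{some row contains more than $\delta k$ positions})\le\frac{k^2/n_r}{\delta k(\delta k-1)}=o(1).
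\end{equation}

\section{Lower Measurement Bound}

Since $e^{R/2}<(e^R-1)/R<e^R$, we have $\log(1+D)<R_D<2\log(1+D)$. So \eqref{eq:answer} is always below the Shannon--Hartley count, and it approaches half of that count as $D\to0$. Table~\ref{tab} compares the two.

\begin{table}[h]
\centering
\caption{Number of pilots divided by $k\log(N/k)$.}\label{tab}
\begin{tabular}{l|cccc}
$D$ & $0.1$ & $1$ & $10$ & $100$\\ \hline
Shannon--Hartley count, $1/\log(1+D)$ & $10.49$ & $1.443$ & $0.417$ & $0.217$\\
Sharp count, $1/R_D$ & $5.33$ & $0.796$ & $0.267$ & $0.154$
\end{tabular}
\end{table}

\subsection{Main Results: A Sharp Measurement Bound}

We test a scheme on one random channel shape at many signal levels. At each level, we show that a certain part of the support can be decoded. The levels then act as the receivers of a Gaussian broadcast channel, and the energy of the pilots must be enough to serve all of them.

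\textbf{The Test Experiment:} It is convenient to work over the reals. Let $\bs G\in\mathbb R^{d\times N}$ be random, with $\norm{\bs G}^2\le dN$. Let $\bs s$ be uniform among the vectors that have $k$ entries equal to $\pm1$ and all other entries zero, and let $S$ be its support. Let $\bs z$ be standard Gaussian in $\mathbb R^d$. These three objects are independent. At \emph{level} $P>0$, an estimator sees $\bs G$ and
\[
\bs y=\bs G\bs x+\bs z,\qquad \bs x=\sqrt{P/k}\;\bs s .
\]
Call the estimator \emph{$(D,\eta)$-accurate} if $\Prob(\norm{\hat{\bs x}-\bs x}^2>D)\le\eta$ at every level.

Put $\bs\xi=\bs G\bs s/\sqrt k$. The signs of $\bs s$ are independent, so $\E\norm{\bs\xi}^2=\E\norm{\bs G}^2/N\le d$. Observing $\bs y$ is the same as observing $\bs\xi+\bs z/\sqrt P$. We call $\bs G$, together with any coins of the estimator, the \emph{seed}. All entropies and mutual informations below are conditioned on the seed, which we omit from the notation.

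At level $D/\alpha$, an accurate estimator must locate about a fraction $1-\alpha$ of the paths. Which paths it locates may depend on the noise, so they do not yet form a message. The next lemma removes this dependence, at the price of slightly less noise.

\begin{lemma}[Decodable Layers]\label{lem:layer}
Fix $D>0$, $\alpha\in(0,1]$ and $\gamma,\eta\in(0,1)$, and put $\nu=(1-\gamma)\alpha/D$. Suppose that a $(D,\eta)$-accurate estimator exists. If $N/k$ is large enough, there is a set $W\subseteq S$, determined by $\bs s$ and the seed, such that
\[
H(W)\ge(1-\alpha-3\eta)L\qquad\text{and}\qquad H(W\mid\bs\xi+\sqrt\nu\bs z)\le2\eta L .
\]
\end{lemma}

The proof is in Appendix~\ref{app:layer}. We now combine many layers.

\begin{lemma}[Broadcast Bound]\label{lem:bc}
Fix $D>0$ and $R'>R_D$. There is $\eta>0$ such that, when $k$ and $N/k$ are large enough, no $(D,\eta)$-accurate estimator exists with $d\le2L/R'$.
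\end{lemma}

\begin{proof}
We have $\int_0^1e^{R'\alpha}d\alpha>1+D$. Choose an integer $J$, and then small $\gamma,\eta>0$, such that
\begin{equation}\label{eq:choice}
\frac1J\sum_{j=1}^J\exp\Big(R'\Big(\frac{j-1}J-(3+2J)\eta\Big)\Big)>1+\frac D{1-\gamma}.
\end{equation}
Suppose that an accurate estimator exists. By adding zero rows to $\bs G$, we may assume $d=\lfloor2L/R'\rfloor$. Then $2L/d\to R'$.

For $1\le j\le J+1$, put $\alpha_j=1-(j-1)/J$ and $\nu_j=(1-\gamma)\alpha_j/D$, so that $\nu_{J+1}=0$. For $j\le J$, let $W_j$ be the set of Lemma~\ref{lem:layer} for $\alpha_j$, and put
\[
\bs y_j=\bs\xi+\sqrt{\nu_j}\bs z,\qquad W^j=(W_1,\dots,W_j),\qquad I_j=I(W_j;\bs y_j\mid W^{j-1}).
\]
The lemma gives $I_j\ge H(W_j\mid W^{j-1})-2\eta L$. Summing, and using $H(W^j)\ge H(W_j)$, we get
\begin{equation}\label{eq:rates}
I_1+\dots+I_j\ge\Big(\frac{j-1}J-(3+2J)\eta\Big)L .
\end{equation}

By the definition of $I_j$,
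\[
\mathcal E(\bs y_j\mid W^{j-1})=e^{2I_j/d}\,\mathcal E(\bs y_j\mid W^j).
\]
For $j<J$, Theorem~\ref{thm:epi} gives
\[
\mathcal E(\bs y_j\mid W^j)\ge\mathcal E(\bs y_{j+1}\mid W^j)+\nu_j-\nu_{j+1}.
\]
It applies because $W^j$ does not depend on the noise. Conditioning further on $\bs s$ gives $\mathcal E(\bs y_J\mid W^J)\ge\nu_J$. The bound $\E\norm{\bs\xi}^2\le d$ gives $\mathcal E(\bs y_1)\le1+\nu_1$. Chaining these relations, we obtain
\[
1+\nu_1\ge\sum_{j=1}^J(\nu_j-\nu_{j+1})\,e^{2(I_1+\dots+I_j)/d}.
\]
Now $\nu_j-\nu_{j+1}=\nu_1/J$ and $1/\nu_1=D/(1-\gamma)$. Divide by $\nu_1$ and insert \eqref{eq:rates}. As $2L/d\to R'$, the result contradicts \eqref{eq:choice}.
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:lower}
Fix $D>0$ and $R'>R_D$. There is $\epsilon>0$ such that the following holds for every fixed $\delta>0$ and for large sizes. Let $\sigma>0$. If a scheme satisfies $\Prob(\norm{\hat{\bs X}-\bs X}^2>D\sigma^2)\le\epsilon$ for every $\bs X\in\mathcal X(k,\delta,\sigma^2)$, then
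\begin{equation}
\boxed{\ m>\frac{k\log(N/k)}{R'}\ }
\end{equation}
\end{theorem}

\begin{proof}
Take $\epsilon=\eta/2$, with $\eta$ from Lemma~\ref{lem:bc}. Apply the scheme to the real channel whose entries are those of $\sigma\bs x$, with $\bs x$ from the test experiment. Split each observation into its real and imaginary parts, and multiply by $\sqrt2/\sigma$. This gives $\bs G\bs x+\bs z$ with $d=2m$, standard Gaussian noise, and $\norm{\bs G}^2\le2mN=dN$.

By \eqref{eq:typical}, the channel lies in $\mathcal X(k,\delta,\sigma^2)$ with probability at least $1-\eta/2$, at every level. Hence $\operatorname{Re}(\hat{\bs X})/\sigma$ is $(D,\eta)$-accurate. Lemma~\ref{lem:bc} gives $2m>2L/R'$.
\end{proof}

\subsection{Tightness of the Measurement Bound}

We now construct a beam scheme that meets Theorem~\ref{thm:lower}. Its first stage splits the positions into buckets and searches each bucket greedily. A short second stage repairs the few buckets in which the search fails. All pilots are chosen in advance. The parameters are a rate $R>0$, a slack $\gamma\in(0,1/10)$, and a large integer $b$.

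\textbf{Random Gains:} For each angle of arrival $i$, draw $\alpha_i$ independently and uniformly from $[\gamma,1+\gamma]$, and put
\begin{equation}\label{eq:gain}
c_i=e^{R\alpha_i}-1 .
\end{equation}
These gains lie between $c_{\min}=e^{R\gamma}-1>0$ and $c_{\max}=e^{R(1+\gamma)}-1$. Their mean is $\mu=e^{R\gamma}(1+\Psi(R))-1$. Their key property is that, for every $\theta\ge0$,
\begin{equation}\label{eq:equalizer}
\E\big[(1+c_i)\ind{c_i\le\theta}\big]\le\int_0^{\log(1+\theta)/R}e^{R\alpha}\,d\alpha=\frac\theta R .
\end{equation}
Let $\bar c$ be the average of the $c_i$. Define the weighted channel $\bs Z$ by $Z_{ij}=\sqrt{c_i}\,X_{ij}$.

\textbf{Buckets:} Let $B$ be a positive integer and $\omega$ a primitive $B$th root of unity. Draw independent uniform labels $g_r(i),g_t(j)\in\mathbb Z_B$. The \emph{bucket} $V_\beta$ is the set of positions $(i,j)$ with $g_r(i)+g_t(j)=\beta$. Two distinct positions fall into independent, uniformly distributed buckets.

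A \emph{block} consists of $B$ pilots. Draw independent uniform points $\phi_i,\psi_j$ on the unit circle. For each $s\in\mathbb Z_B$, use the patterns
\[
u_i=\sqrt{c_i}\,\phi_i\,\omega^{s g_r(i)},\qquad v_j=\psi_j\,\omega^{s g_t(j)} .
\]
As in \cite{pagh}, an inverse Fourier transform separates the buckets:
\begin{equation}\label{eq:block}
\frac1B\sum_s\omega^{-s\beta}y_s=\sum_{(i,j)\in V_\beta}Z_{ij}\,\phi_i\psi_j+\tilde z_\beta,\qquad\tilde z_\beta\sim\mathcal{CN}(0,\sigma_0^2),\quad\sigma_0^2=\frac{\bar c\,\sigma^2}B .
\end{equation}
The first stage uses $\ell$ blocks, with the same gains and labels and with fresh phases. We set
\begin{equation}\label{eq:params}
B=\Big\lceil\frac kb\Big\rceil,\qquad
\rho=\frac R{(1+\gamma)^2b},\qquad
\ell=\Big\lceil\frac{(1+\gamma)\log(N/k)}{(1-5\gamma)\rho}\Big\rceil,\qquad
K=2b+\Big\lceil\frac4{\rho\,c_{\min}}\Big\rceil .
\end{equation}

\textbf{Greedy Search:} For a bucket $V$, the $\ell$ blocks give a vector $\bs y=\sum_{p\in V}Z_p\bs a_p+\tilde{\bs z}$ in $\mathbb C^\ell$. The entries of $\bs a_{(i,j)}$ are the $\ell$ values of $\phi_i\psi_j$. On $\mathbb C^\ell$ we use the inner product $\ip{\bs a}{\bs r}=\bs a^H\bs r/\ell$ and its norm $\norm{\cdot}_*$, so that $\norm{\bs a_p}_*=1$.

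For $T\subseteq V$, let $\hat{\bs r}_T$ be the residual of the least-squares fit of $\bs y$ by the vectors $\bs a_p$, $p\in T$. Start with $T=\emptyset$. While $|T|<K$ and some $p\in V$ satisfies
\begin{equation}\label{eq:rule}
|\ip{\bs a_p}{\hat{\bs r}_T}|^2>\rho\,\norm{\hat{\bs r}_T}_*^2,
\end{equation}
add one such $p$ to $T$. At the end, let $\hat{\bs Z}_T$ hold the least-squares coefficients. The first-stage estimate is $\hat X^{(1)}_{ij}=\hat Z_{ij}/\sqrt{c_i}$ on $T$, and zero on $V\setminus T$. For any set $T$, write
\[
P(T)=\sigma_0^2+\norm{\bs Z_{V\setminus T}}^2 .
\]

\begin{lemma}[Greedy Search]\label{lem:greedy}
For each $\gamma\in(0,1/10)$ there is $\rho_0>0$ with the following property. Fix $\rho\le\rho_0$ and $K$, and let $\ell\to\infty$. Let $\bs Z$, $\sigma_0\ge0$ and $V$ be deterministic, with $\log|V|\le(1-5\gamma)\rho\ell$. With probability $1-o(1)$, the final set $T$ satisfies:
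\begin{enumerate}
\item $|Z_p|^2\ge\rho P(T)/4$ for all $p\in T$;
\item if $|T|<K$, then $|Z_p|^2\le(1+\gamma)\rho P(T)$ for all $p\in V\setminus T$;
\item $\norm{\hat{\bs Z}_T-\bs Z_T}^2\le o(1)\,P(T)$.
\end{enumerate}
The $o(1)$ terms are uniform in $\bs Z$, $\sigma_0$ and $V$.
\end{lemma}

The proof is in Appendix~\ref{app:greedy}. A missed path $p$ contributes $|X_p|^2$ to the error and $|Z_p|^2$ to the interference. Property \eqref{eq:equalizer} controls exactly the sum of these two quantities. Let $S$ be the set in Definition~\ref{def:class}. Call a bucket $V$ \emph{balanced} if $|S\cap V|\le2b$ and
\begin{equation}\label{eq:balanced}
F(\theta):=\sum_{p\in S\cap V}\big(|X_p|^2+|Z_p|^2\big)\ind{|Z_p|^2\le\theta}\le\frac{(1+\gamma)b\,\theta}R\qquad\text{for all }\theta\ge0 .
\end{equation}

\begin{lemma}[Balance]\label{lem:balance}
For every $\bs X\in\mathcal X(k,\delta,\tau)$, each bucket is balanced with probability at least $1-C_1(1/b+\delta)$, where $C_1$ depends only on $R$ and $\gamma$.
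\end{lemma}

The proof is in Appendix~\ref{app:balance}.

\textbf{Repair:} The second stage handles few entries, so its constant does not matter. It is a version of \cite{ccf,glps} that uses only beams. We include a proof in Appendix~\ref{app:repair}.

\begin{lemma}[Repair]\label{lem:repair}
Let $\gamma\in(0,1/10)$, and let $q\le N/2$ be a power of two. There is a beam scheme with at most $C_0\gamma^{-2}q\log\frac N{\gamma q}$ pilots, where $C_0$ is absolute, with the following property. For every channel $\bs Y$ and every set $S$ of at most $q$ positions, with probability at least $1-\gamma$,
\[
\sigma^2+\norm{\hat{\bs Y}-\bs Y}^2\le e^\gamma\big(\sigma^2+\norm{\bs Y_{S^c}}^2\big).
\]
For fixed $\gamma$, the estimator uses $O(N\log^2N)$ arithmetic operations. It does not need to know $\sigma$.
\end{lemma}

\begin{theorem}[Tightness]\label{thm:upper}
Fix $D>0$, $0<R'<R_D$ and $\epsilon>0$. There is $\delta>0$ such that, for large sizes, there is a beam scheme with
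\[
m\le\frac{k\log(N/k)}{R'}
\]
that satisfies \eqref{eq:success} with probability at least $1-\epsilon$, for every $\sigma\ge0$, every $\tau\ge\sigma^2$ and every $\bs X\in\mathcal X(k,\delta,\tau)$. The estimator uses $O(N\log^2N)$ arithmetic operations, with a constant that depends on $D$, $R'$ and $\epsilon$. It does not need to know $\sigma$ or $\tau$.
\end{theorem}

\begin{proof}
Fix $R\in(R',R_D)$. Then $\mu\to\Psi(R)<D$ as $\gamma\to0$. So we can fix $\gamma<\min\{1/10,\epsilon/3\}$ with
\begin{equation}\label{eq:gamma}
e^\gamma\big(1+(1+\gamma)(\mu+\gamma)\big)\le1+D,\qquad
\frac{(1+\gamma)^3}{(1-5\gamma)R}+\gamma<\frac1{R'} .
\end{equation}
Next fix $\eta\in(0,1)$ with $2C_0\gamma^{-2}\eta<\gamma$. We will take $b$ large in terms of these constants, in particular so that $\rho\le\rho_0$, and we put $\delta=1/b$.

Run the first stage with the parameters \eqref{eq:params}. Then apply Lemma~\ref{lem:repair}, with fresh randomness, to $\bs Y=\bs X-\hat{\bs X}^{(1)}$, where $q$ is the power of two in $[\eta k,2\eta k)$. No feedback is needed, since the RX obtains measurements of $\bs Y$ from those of $\bs X$ by subtraction. Return $\hat{\bs X}=\hat{\bs X}^{(1)}+\hat{\bs Y}$.

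\emph{Cost.} The first stage has $B\ell=(1+o(1))\frac{(1+\gamma)^3}{(1-5\gamma)R}L$ pilots. For large sizes, the second has at most $\gamma L$. By \eqref{eq:gamma}, the total is at most $L/R'$. The search in a bucket $V$ costs $O(\ell(|V|+1))$ operations, because $K$ is constant. The Fourier transforms cost $O(m\log m)$, and $m=O(N)$. The total is therefore $O(N\log^2N)$.

\emph{Error in a good bucket.} Call a bucket \emph{good} if it is balanced and the conclusions of Lemma~\ref{lem:greedy} hold for it. Let $V$ be good, let $T$ be its final set, and let $U=(S\cap V)\setminus T$ be the set of missed paths. From the definition of $P$,
\begin{equation}\label{eq:PT}
\norm{\bs Z_U}^2\le P(T)\le P(S)+\norm{\bs Z_U}^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:loss}
\norm{\bs X_U}^2\le P(S).
\end{equation}

Suppose first that $|T|<K$. Then every $p\in U$ has $|Z_p|^2\le\theta:=(1+\gamma)\rho P(T)$. By \eqref{eq:balanced} and the choice of $\rho$,
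\[
\norm{\bs X_U}^2+\norm{\bs Z_U}^2\le F(\theta)\le P(T)\le P(S)+\norm{\bs Z_U}^2 .
\]
The interference $\norm{\bs Z_U}^2$ cancels, and \eqref{eq:loss} follows.

Suppose instead that $|T|=K$. Then at least $K-2b$ positions of $T$ lie outside $S$. By the first conclusion of Lemma~\ref{lem:greedy},
\[
P(S)\ge(K-2b)\frac{\rho P(T)}4\ge\frac{P(T)}{c_{\min}}\ge\frac{\norm{\bs Z_U}^2}{c_{\min}}\ge\norm{\bs X_U}^2 .
\]
This proves the claim.

By \eqref{eq:PT} and \eqref{eq:loss}, $P(T)\le(1+c_{\max})P(S)$. The third conclusion of the lemma then gives $\norm{\bs Y_T}^2\le\gamma P(S)$ for large sizes. Hence, in a good bucket,
\begin{equation}\label{eq:good}
\norm{\bs Y_V}^2\le\norm{\bs X_{V\setminus S}}^2+(1+\gamma)\big(\sigma_0^2+\norm{\bs Z_{V\setminus S}}^2\big).
\end{equation}

\emph{Bad buckets.} Since $\E|V_\beta|\le bN/k$, we have $|V_\beta|\le(N/k)^{1+\gamma}$ with probability $1-o(1)$. In that case Lemma~\ref{lem:greedy} applies, conditionally on the gains and labels. With Lemma~\ref{lem:balance}, each bucket is bad with probability at most $(2C_1+1)/b$ for large sizes.

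Let $S'$ be the union of $(S\cap V_\beta)\cup T_\beta$ over the bad buckets, where $T_\beta$ is the final set in $V_\beta$. Pairwise independence gives $\E|S\cap V_\beta|^2\le b^2+b$. The ratio $K/b$ is bounded in terms of $R$ and $\gamma$, and $B\le2k/b$. By the Cauchy--Schwarz inequality,
\[
\E|S'|\le\sum_\beta\E\big[(|S\cap V_\beta|+K)\ind{V_\beta\text{ is bad}}\big]\le C_2k/\sqrt b,
\]
where $C_2$ depends only on $R$ and $\gamma$. For large $b$, Markov's inequality gives $|S'|\le\eta k\le q$ with probability at least $1-\gamma$. In a bad bucket $V$, we have $\norm{\bs Y_{V\setminus S'}}\le\norm{\bs X_{V\setminus S}}$.

\emph{Total error.} Let $\tau_i$ be $\sigma^2/n_r$ plus the squared norm of row $i$ of $\bs X_{S^c}$. Then $\sum_i\tau_i\le\tau$ and $\tau_i\le(1/n_r+\delta)\tau$. Moreover,
\[
\sum_\beta\big(\sigma_0^2+\norm{\bs Z_{V_\beta\setminus S}}^2\big)=\sum_ic_i\tau_i .
\]
This sum has mean at most $\mu\tau$ and variance at most $c_{\max}^2(1/n_r+\delta)\tau^2$. For large $b$ and $n_r$, it is at most $(\mu+\gamma)\tau$ with probability at least $1-\gamma$. Summing over the buckets and using \eqref{eq:good}, we then have
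\[
\sigma^2+\norm{\bs Y_{(S')^c}}^2\le\tau+(1+\gamma)(\mu+\gamma)\tau .
\]
Apply Lemma~\ref{lem:repair} conditionally on the first stage. By \eqref{eq:gamma}, we obtain \eqref{eq:success} with probability at least $1-3\gamma\ge1-\epsilon$.
\end{proof}

For vectors, the conditions on the rows can be removed.

\begin{corollary}\label{cor:vec}
Let $k$ and $N/k$ tend to infinity.
\begin{enumerate}
\item If $n_t=1$, the conclusion of Theorem~\ref{thm:upper} holds for every $\bs x\in\mathbb C^N$, with $\tau=\sigma^2+\min_{|S|\le k}\norm{\bs x_{S^c}}^2$.
\item Fix $C>1$, and let $R$ solve $(e^R-1)/R=C^2$. If $0<R'<R$ and $\epsilon>0$, then $\ell_2/\ell_2$ recovery in $\mathbb R^N$ with factor $C$ and failure probability $\epsilon$ is eventually possible with at most $2L/R'$ real measurements and $O(N\log^2N)$ operations. If $R'>R$, there is $\epsilon>0$ for which it is eventually impossible with at most $2L/R'$ real measurements, whatever the running time.
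\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, take $\delta$ from Theorem~\ref{thm:upper} for a rate in $(R',R_D)$. Apply that theorem with $k'=k+\lceil1/\delta\rceil$ in place of $k$, and let $S$ hold the $k'$ largest entries of $\bs x$. The entries of ranks $k+1,\dots,k'$ have total energy at most $\tau$, so every entry outside $S$ has energy at most $\delta\tau$. Thus $\bs x\in\mathcal X(k',\delta,\tau)$. Since $k'/k\to1$, the number of pilots is eventually at most $L/R'$.

For the positive half of the second part, use the first part with $\sigma=0$ and $D=C^2-1$. A complex measurement of a real vector is a pair of real measurements, and taking the real part of the estimate does not increase its error.

For the negative half, we turn the tail of the signal into noise, as in \cite{pw11}. Suppose that a recovery method exists. By adding rows and changing the basis of the row space, assume that $d=\lfloor2L/R'\rfloor=o(N)$ and $\bs G\bs G^T=N\bs I$. Apply the method to $\bs x+\bs n$, where $\bs x$ comes from the test experiment and $\bs n\sim\mathcal N(0,\bs I/N)$ is independent. The observation is $\bs G\bs x+\bs z$ with standard Gaussian $\bs z$. With probability at least $1-\epsilon$,
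\[
\norm{\hat{\bs x}-\bs x-\bs n}^2\le C^2\norm{\bs n}^2 .
\]
Write $\bs n=\bs n_1+\bs n_2$, with $\bs n_1$ in the row space of $\bs G$ and $\bs n_2$ in its kernel. Given $\bs G$, the vector $\bs n_2$ is independent of $\bs\Delta=\hat{\bs x}-\bs x-\bs n_1$. So with probability $1-o(1)$, uniformly in the level,
\[
\norm{\bs n_1}=o(1),\qquad\norm{\bs n_2}=1+o(1),\qquad|\bs\Delta^T\bs n_2|\le o(1)\norm{\bs\Delta}.
\]
Expanding $\norm{\bs\Delta-\bs n_2}^2$ gives $\norm{\hat{\bs x}-\bs x}^2\le C^2-1+o(1)$. Choose $D$ strictly between $C^2-1$ and $\Psi(R')$, and take $\epsilon=\eta/2$, with $\eta$ from Lemma~\ref{lem:bc}. The estimator is then $(D,\eta)$-accurate, which contradicts that lemma.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} does not conflict with \cite{ske}. The bound there concerns the RIP, which must hold for all sparse channels at once, and designs that use every precoder with every combiner. Our guarantee holds for each channel with high probability, and our design pairs each precoder with its own combiner.
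\end{remark}

\begin{remark}
Conditions 2 and 3 of Definition~\ref{def:class} are used because all paths at one angle of arrival share the gain $c_i$. Without them, Lemma~\ref{lem:repair} still gives a beam scheme with $O(L)$ pilots. We do not know whether beam schemes with $n_t>1$ can reach the constant $1/R_D$ on all $k$-sparse channels. We have also made no attempt to optimize the sizes at which the asymptotic count is approached.
\end{remark}

\section{Conclusion}

We determined the number of non-adaptive, randomized pilots needed to estimate a large sparse MIMO channel whose paths are spread over the angles of arrival. For a fixed error target $D\sigma^2$ and small failure probability, it is asymptotically $k\log(N/k)/R_D$, where $(e^{R_D}-1)/R_D=1+D$. The lower bound comes from serving all signal levels as in a broadcast channel. Random unequal receive gains and a greedy estimator attain it. On these channels, neither the analog architecture nor the need for a fast estimator increases the leading term.

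\appendices

\section{Proof of Lemma \ref{lem:layer}}\label{app:layer}

\emph{A list.} Choose an integer $\lambda\ge2$ with $(1-\lambda^{-1/2})^{-2}\le1+\eta$. Run the estimator at level $P=D/\alpha\ge D$. Let $\mathcal L$ be the set of the $(\lambda+1)k$ positions where $|\hat x_p|$ is largest, with ties broken by a fixed rule.

Suppose that $\norm{\hat{\bs x}-\bs x}^2\le D$. At least $\lambda k$ listed positions lie outside $S$. So the smallest listed modulus is at most $\sqrt{D/(\lambda k)}\le\sqrt{P/(\lambda k)}$. Each $p\in S\setminus\mathcal L$ therefore has error at least $(1-\lambda^{-1/2})\sqrt{P/k}$, and it follows that $|S\setminus\mathcal L|\le(1+\eta)\alpha k$. Allowing for the failure probability $\eta$, we get
\begin{equation}\label{eq:list}
\E|S\cap\mathcal L|\ge(1-\alpha-2\eta)k .
\end{equation}

\emph{The layer.} Define
\[
W=\{p\in S:\ \Prob(p\in\mathcal L\mid\bs s,\text{seed})\ge\eta\}.
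\]
The positions in $S\setminus W$ contribute at most $\eta k$ to the left side of \eqref{eq:list}. Hence $\E|W|\ge(1-\alpha-3\eta)k$. For any fixed set $w$,
\[
\Prob(W=w\mid\text{seed})\le\Prob(w\subseteq S)\le(k/N)^{|w|}.
\]
Therefore $H(W)\ge\E|W|\log(N/k)\ge(1-\alpha-3\eta)L$.

\emph{Decoding the layer.} Put $r=\sqrt{1-\gamma}$ and $\bs y'=\bs\xi+\sqrt\nu\bs z$. With an independent standard Gaussian vector $\bs z'$, we can realize the rescaled input of the estimator as
\[
\bs y'+\sqrt{\gamma/P}\,\bs z'=\bs\xi+\big(r\bs z+\sqrt{1-r^2}\,\bs z'\big)/\sqrt P .
\]
Let $\eta'=\eta^{2/(1-r)}$, and define
\[
\mathcal L'=\{p:\ \Prob(p\in\mathcal L\mid\bs y',\text{seed})\ge\eta'\},
\]
where the probability is over $\bs z'$. The set $\mathcal L'$ is determined by $\bs y'$ and the seed. These probabilities sum to $|\mathcal L|$, so $|\mathcal L'|\le(\lambda+1)k/\eta'$.

Fix $\bs s$, the seed, and $p\in W$. Let $E$ be the set of values of $r\bs z+\sqrt{1-r^2}\,\bs z'$ for which $p\in\mathcal L$. Its Gaussian measure is at least $\eta$. Let $F$ be the set of values of $\bs z$ for which $p\notin\mathcal L'$. The definition of $\mathcal L'$ and Theorem~\ref{thm:borell} give
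\[
\eta'\ge\Prob\big(\bs z\in F,\ r\bs z+\sqrt{1-r^2}\,\bs z'\in E\big)\ge\big(\eta\,\Prob(\bs z\in F)\big)^{1/(1-r)} .
\]
Thus $\Prob(\bs z\in F)\le\eta$. It follows that $\E|W\setminus\mathcal L'|\le\eta k$.

Given $\bs y'$, the set $W\cap\mathcal L'$ has entropy at most $(\lambda+1)k\log2/\eta'$. The entropy of $W\setminus\mathcal L'$ is at most the sum of the entropies of its $N$ indicators. By concavity of the binary entropy, that sum is at most $\eta k\log\frac{eN}{\eta k}$. Hence $H(W\mid\bs y')\le\eta L+O(k)$, with a constant that depends only on $\gamma$ and $\eta$. This is at most $2\eta L$ when $N/k$ is large. \hfill$\square$

\section{Proof of Lemma \ref{lem:greedy}}\label{app:greedy}

Put $\bs r_T=\bs y-\sum_{p\in T}Z_p\bs a_p$, and write $a_p$ and $r_T$ for one coordinate of $\bs a_p$ and $\bs r_T$. The $\ell$ coordinates are i.i.d. The variables $a_p$ are orthonormal and have modulus one, so $\E|r_T|^2=P(T)$.

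\emph{A tail bound.} Apply Khintchine's inequality to the $\phi_i$, then Minkowski's inequality, and then Khintchine's inequality to the $\psi_j$. For every matrix $\bs M$ and every $q\ge2$, this bounds the $L^q$ norm of $\sum_{i,j}M_{ij}\phi_i\psi_j$ by an absolute constant times $q\norm{\bs M}$.

Fix $T$ with $P(T)>0$ and $p\in V\setminus T$, and let $\zeta=(a_p^*r_T-Z_p)/\sqrt{P(T)}$. Then $\E\zeta=0$, $\E|\zeta|^2\le1$, and the $L^q$ norm of $\zeta$ is $O(q)$. Also $\E\zeta^2=0$. Indeed, the noise is circularly symmetric, and $\E[a_{p'}a_{p''}(a_p^*)^2]=0$ unless $p'=p''=p$, while the term $p'=p$ has been removed from $\zeta$.

So for each $\chi$ on the unit circle, $\operatorname{Re}(\chi\zeta)$ has variance at most $1/2$. Expanding the exponential gives, for $t\ge0$ below an absolute constant,
\[
\E e^{t\operatorname{Re}(\chi\zeta)}\le e^{t^2/4+O(t^3)} .
\]
Apply Chernoff's bound, with $t$ equal to twice the deviation, and take a union bound over a sufficiently fine finite set of directions $\chi$. We obtain $a_0(\gamma)>0$ and $C_\gamma$ such that
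\begin{equation}\label{eq:tail}
\Prob\Big(|\ip{\bs a_p}{\bs r_T}-Z_p|>a\sqrt{P(T)}\Big)\le C_\gamma e^{-(1-\gamma)a^2\ell},\qquad0<a\le a_0 .
\end{equation}
If $P(T)=0$, then $\bs r_T=0$ and \eqref{eq:tail} is trivial. Put $\rho_0=a_0^2$.

\emph{A good event.} Let $\mathcal H$ be the set of the $K+\lceil1/(\gamma^2\rho)\rceil$ positions of $V$ where $|Z_p|$ is largest, or all of $V$ if it has fewer positions. Call $T$ \emph{admissible} if $T\subseteq\mathcal H$ and $|T|\le K$. The number of admissible sets is bounded independently of $\ell$.

If $T$ is admissible and $p\in V\setminus\mathcal H$, then $\mathcal H\setminus T$ has at least $1/(\gamma^2\rho)$ entries of modulus at least $|Z_p|$. Hence
\begin{equation}\label{eq:small}
|Z_p|^2\le\gamma^2\rho P(T).
\end{equation}
Use \eqref{eq:tail} with $a=(1-2\gamma)\sqrt\rho$. Since $(1-\gamma)(1-2\gamma)^2>1-5\gamma$, the hypothesis on $|V|$ allows a union bound. With probability $1-o(1)$,
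\begin{equation}\label{eq:outside}
|\ip{\bs a_p}{\bs r_T}|\le(1-\gamma)\sqrt{\rho P(T)}\qquad\text{for all admissible $T$ and all }p\in V\setminus\mathcal H .
\end{equation}

For $p,p'\in\mathcal H$ and admissible $T$, each of the following fails with probability $O(\ell^{-1/2})$, by Chebyshev's inequality:
\begin{align*}
|\ip{\bs a_p}{\bs a_{p'}}-\ind{p=p'}|&\le\ell^{-1/4},\\
|\ip{\bs a_p}{\bs r_T}-Z_p\ind{p\notin T}|&\le\ell^{-1/4}\sqrt{P(T)},\\
\big|\norm{\bs r_T}_*^2-P(T)\big|&\le\ell^{-1/4}P(T).
\end{align*}
There are boundedly many such events. Assume that all of them hold, together with \eqref{eq:outside}.

\emph{The search.} Let $T$ be admissible. The vector $\hat{\bs Z}_T-\bs Z_T$ is the inverse Gram matrix of $(\bs a_p)_{p\in T}$ applied to $(\ip{\bs a_p}{\bs r_T})_{p\in T}$. So both $\norm{\hat{\bs Z}_T-\bs Z_T}$ and $\norm{\hat{\bs r}_T-\bs r_T}_*$ are $O(\ell^{-1/4})\sqrt{P(T)}$. It follows that
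\[
\norm{\hat{\bs r}_T}_*=(1+o(1))\sqrt{P(T)},\qquad\max_{p\in V}|\ip{\bs a_p}{\hat{\bs r}_T-\bs r_T}|\le o(1)\sqrt{P(T)} .
\]
By \eqref{eq:outside}, no position outside $\mathcal H$ satisfies \eqref{eq:rule}. By induction, every set visited by the search is admissible. This proves the third conclusion.

A position $p$ that is added to a set $T'$ satisfies $|Z_p|\ge(1-o(1))\sqrt{\rho P(T')}$. The final set $T$ contains $T'$, so $P(T')\ge P(T)$. This proves the first conclusion.

If the search stops with $|T|<K$, then \eqref{eq:rule} fails for all $p$. For $p\in\mathcal H\setminus T$, this gives $|Z_p|\le(1+o(1))\sqrt{\rho P(T)}$. For $p\notin\mathcal H$, we have \eqref{eq:small}. This proves the second conclusion. \hfill$\square$

\section{Proof of Lemma \ref{lem:balance}}\label{app:balance}

The count $|S\cap V|$ has mean and variance at most $k/B\le b$. It therefore exceeds $2b$ with probability at most $1/b$. Positions with $X_p=0$ do not contribute to $F$, and we now discard them from $S$.

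The gains are independent of the labels. By \eqref{eq:equalizer},
\begin{equation}\label{eq:meanF}
\E F(\theta)=\frac1B\sum_{p=(i,j)\in S}|X_p|^2\,\E\Big[(1+c_i)\ind{c_i\le\theta/|X_p|^2}\Big]\le\frac kB\cdot\frac\theta R\le\frac{b\theta}R .
\end{equation}
To treat all $\theta$ at once, define the nondecreasing function
\[
G(\theta)=\sum_{p=(i,j)\in S}(1+1/c_i)\,\ind{p\in V}\,\ind{|Z_p|^2\le\theta}.
\]
Since $|X_p|^2+|Z_p|^2=(1+1/c_i)|Z_p|^2$, we have
\begin{equation}\label{eq:FG}
F(\theta)=\int_0^\theta\big(G(\theta)-G(t)\big)\,dt .
\end{equation}

Let $\Lambda=1+1/c_{\min}$. Each summand of $G(\theta)$ has second moment at most $\Lambda^2/B$. Two summands from different rows are independent. There are at most $\delta k^2$ ordered pairs of distinct summands from a common row, and each pair has covariance at most $\Lambda^2/B^2$. Hence
\[
\operatorname{Var}G(\theta)\le\Lambda^2(b+\delta b^2),\qquad0\le\theta\le\infty .
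\]

The function $\E G$ is continuous, because the gains have a density. It increases from $0$ to at most $\Lambda b$. Choose at most $2+4\Lambda R/\gamma$ points of $[0,\infty]$, including both ends, so that $\E G$ increases by at most $\gamma b/(4R)$ between neighbors. By Chebyshev's inequality, $|G-\E G|\le\gamma b/(4R)$ at all these points, except with probability at most $1/b+\delta$ times a constant that depends only on $R$ and $\gamma$.

In that case, monotonicity gives $|G-\E G|\le\gamma b/(2R)$ everywhere. By \eqref{eq:FG}, $F(\theta)\le\E F(\theta)+\gamma b\theta/R$ for all $\theta$. Together with \eqref{eq:meanF}, this is \eqref{eq:balanced}. \hfill$\square$

\section{Proof of Lemma \ref{lem:repair}}\label{app:repair}

\emph{One round.} Put $\tau=\sigma^2+\norm{\bs Y_{S^c}}^2$. We first construct an estimate $\hat{\bs Y}$ such that, with probability at least $1-\gamma$, some set $E$ satisfies
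\begin{equation}\label{eq:round}
|E|\le q/2,\qquad\sigma^2+\norm{(\bs Y-\hat{\bs Y})_{E^c}}^2\le(1+\gamma)\tau .
\end{equation}
Use blocks \eqref{eq:block} with all gains equal to one and $B=\lceil2000q/\gamma^2\rceil$. Draw fresh labels and phases for every block. A block estimates $Y_{ij}$ by $(\phi_i\psi_j)^*$ times the value of the bucket that contains $(i,j)$.

Another position of $S$ lies in that bucket with probability at most $q/B\le0.1$. The noise and the other positions outside $S$ contribute an error with second moment at most $\tau/B$. So the squared error is at most $10\tau/B$ with probability at least $0.8$.

Take the medians of the real parts and of the imaginary parts over $O(\log\frac N{\gamma q})$ blocks. By Hoeffding's inequality, the result has error at most $\Delta=\sqrt{20\tau/B}$, except with probability $\gamma q/(2N)$. Let $E$ be the set of positions where the error exceeds $\Delta$. By Markov's inequality, $|E|\le q/2$ with probability at least $1-\gamma$. Assume this.

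Let $\hat{\bs Y}$ keep the $2q$ estimates of largest modulus, on a set $T$, and put $U=S\setminus(T\cup E)$. The set $T\setminus(S\cup E)$ has at least $|U|$ elements. For $p\in U$ and $p'\in T\setminus(S\cup E)$, we have $|Y_p|\le|Y_{p'}|+2\Delta$. Hence $\norm{\bs Y_U}\le\norm{\bs Y_{T\setminus S}}+2\Delta\sqrt q$, and
\begin{align*}
\norm{(\bs Y-\hat{\bs Y})_{E^c}}^2&\le2q\Delta^2+\norm{\bs Y_U}^2+\norm{\bs Y_{(S\cup T)^c}}^2\\
&\le\norm{\bs Y_{S^c}}^2+4\Delta\sqrt{q\tau}+6q\Delta^2 .
\end{align*}
Since $q\Delta^2\le\gamma^2\tau/100$, this proves \eqref{eq:round}.

\emph{Iteration.} For $r=0,1,\dots,\log_2q$, run an independent round on the current residual, with parameters
\[
q_r=2^{-r}q,\qquad\gamma_r=\tfrac\gamma5\big(\tfrac45\big)^r .
\]
The set $E$ of one round plays the role of $S$ in the next. After the last round it is empty. Since $\sum_r\gamma_r\le\gamma$, all rounds succeed with probability at least $1-\gamma$, and $\prod_r(1+\gamma_r)\le e^\gamma$. The sum of the estimates therefore has the stated error.

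The ratio $q_r/\gamma_r^2$ decreases geometrically, while $\log\frac N{\gamma_rq_r}$ grows linearly in $r$. So the total number of pilots is $O(\gamma^{-2}q\log\frac N{\gamma q})$. Earlier estimates can be subtracted directly from the bucket values. There are $O(\log N)$ rounds, and for fixed $\gamma$ each costs $O(N\log N)$ operations. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{alk} A. Alkhateeb, G. Leus, and R. W. Heath Jr., ``Compressed sensing based multi-user millimeter wave systems: How many measurements are needed?'' in \emph{Proc. ICASSP}, 2015.

\bibitem{source} Y. Shabara, E. Ekici, and C. E. Koksal, ``Source coding based millimeter-wave channel estimation with deep learning based decoding,'' arXiv:1905.00124.

\bibitem{ske} Y. Shabara, C. E. Koksal, and E. Ekici, ``How long to estimate sparse MIMO channels,'' arXiv:2101.07287, 2021.

\bibitem{mendez} R. M\'endez-Rial, C. Rusu, N. Gonz\'alez-Prelcic, A. Alkhateeb, and R. W. Heath Jr., ``Hybrid MIMO architectures for millimeter wave communications: Phase shifters or switches?'' \emph{IEEE Access}, vol. 4, 2016.

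\bibitem{cd} E. J. Cand\`es and M. A. Davenport, ``How well can we estimate a sparse vector?'' \emph{Appl. Comput. Harmon. Anal.}, vol. 34, 2013.

\bibitem{glps} A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss, ``Approximate sparse recovery: Optimizing time and measurements,'' \emph{SIAM J. Comput.}, vol. 41, 2012.

\bibitem{pw11} E. Price and D. P. Woodruff, ``$(1+\epsilon)$-approximate sparse recovery,'' in \emph{Proc. FOCS}, 2011.

\bibitem{pw12} E. Price and D. P. Woodruff, ``Applications of the Shannon--Hartley theorem to data streams and sparse recovery,'' in \emph{Proc. ISIT}, 2012.

\bibitem{djhs} D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, ``Maximum entropy and the nearly black object,'' \emph{J. Roy. Statist. Soc. B}, vol. 54, 1992.

\bibitem{sc} J. Scarlett and V. Cevher, ``Limits on support recovery with probabilistic models: An information-theoretic framework,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.

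\bibitem{rxz} G. Reeves, J. Xu, and I. Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' in \emph{Proc. COLT}, 2019.

\bibitem{ss} S. Shamai and A. Steiner, ``A broadcast approach for a single-user slowly fading MIMO channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.

\bibitem{berg} P. P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, 1974.

\bibitem{lhv} J. Liu, R. van Handel, and S. Verd\'u, ``Second-order converses via reverse hypercontractivity,'' \emph{Math. Stat. Learn.}, vol. 2, 2019.

\bibitem{jb} A. Joseph and A. R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.

\bibitem{frg} A. K. Fletcher, S. Rangan, and V. K. Goyal, ``Ranked sparse signal support detection,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.

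\bibitem{pagh} R. Pagh, ``Compressed matrix multiplication,'' \emph{ACM Trans. Comput. Theory}, vol. 5, 2013.

\bibitem{tg} J. A. Tropp and A. C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.

\bibitem{ccf} M. Charikar, K. Chen, and M. Farach-Colton, ``Finding frequent items in data streams,'' in \emph{Proc. ICALP}, 2002.

\bibitem{borell} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol. 180, 1982.

\bibitem{mors} E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov, ``Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality,'' \emph{Israel J. Math.}, vol. 154, 2006.

\end{thebibliography}

\end{document}
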